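# WHEN THE KERNEL TRICK BEATS LINEAR PCA IN COMPRESSIVE SENSING: A SUM RULE AND A QUADRATIC LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel compressive sensing, introduced by Qi and Hughes, estimates $d$ kernel PCA coordinates of a signal from $n$ random measurements and then solves a nonlinear preimage problem. We ask how much this gains over ordinary PCA learned from the same data. We prove a sum rule for every bounded data distribution: even with exact coordinates, the gains with which the preimage reproduces the linear principal components add up to at most $\kappa d$. For the polynomial kernel of Qi and Hughes, $\kappa$ depends only on the kernel and the largest signal norm. In their error model, the method is therefore no better, up to constants, than linear PCA with $O(d)$ components. For the Gaussian kernel, or for a preimage constrained to unit norm, $\kappa=1/\eta$, where $\eta$ is the least fraction of a signal's feature-space energy that is retained. A large improvement thus requires signals that are far from sparse in feature space. We show that such an improvement is possible. With a unit-norm preimage, $n$ measurements can recover a family for which linear PCA needs $n^2/\mathrm{polylog}\,n$ components. For Gaussian measurements in feature space this is optimal up to logarithms, whatever the data and the odd degree of the kernel.

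*Index Terms*—Compressive sensing, kernel PCA, preimage problem, lower bounds.

## 1. INTRODUCTION

Principal components analysis (PCA) stores a signal as a few coordinates and rebuilds it with a linear map. Kernel PCA [2] stores coordinates of a feature vector $\Phi(x)$ instead. It rebuilds the signal by finding a *preimage*, a point whose feature vector best matches the stored approximation [3]. This last step is nonlinear, so it could be far more powerful. For example, one number identifies a point on the curve $(t,t^2,\dots,t^p)$, although the curve spans $p$ dimensions.

Qi and Hughes [1] built a compressive sensing method on this idea. They estimate the kernel PCA coordinates by least squares from random measurements and then take a preimage. They report large improvements over $\ell_1$ and total variation minimization, and they bound the error in feature space. However, those competitors use no training data. This leaves open whether the improvement comes from the nonlinearity or only from having learned a model.

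In this paper, we ask how many linear principal components $d$ kernel components and $n$ measurements can be worth. The answer has three parts.

1. With the polynomial kernel and unconstrained preimage of [1], they are worth $O(d)$ components (Theorems 1 and 2(a)).
2. If the preimage is constrained to unit norm, they are worth at most $O(d\min(n,1/\eta))$ components (Theorem 2(b)). The sparsity assumption of [1] is that $\eta$ is close to one, so this again gives $O(d)$.
3. The second bound is attained up to logarithms by the cyclic shifts of a single signal (Theorem 3). The worth can then be nearly $n^2$, and this occurs when $\eta$ is close to zero.

The key observation is that the preimage is a weighted sum of the data. The weight matrix is the entrywise product of a rank-$d$ matrix and a kernel matrix. Its rank can be large, but the sum of its singular values cannot.

It is known that preimages are combinations of training samples [3, 4], but this limits their span only by the number of samples. Majorization for Schur products [5] compares kernel and linear spectra before any preimage is taken. Kernel matrices of certain high-dimensional random data are nearly linear [6], but signals on curved low-dimensional manifolds fall outside that theory. The best *affine* decoder for kernel PCA was recently identified in [7], and such a decoder is limited by its rank. We know of no earlier comparison for the nonlinear preimage. Our bounds concern this particular decoder; unrestricted decoders can do much better [8, 9].

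We borrow two ideas. The inequality behind Theorem 1 is a form of the singular value inequality for Hadamard products [10]. The mechanism behind Theorem 3 is that of a linear associative memory, whose capacity is nearly its number of weights [11].

Section 2 describes the recovery methods. Section 3 works out what our results say for three kinds of signals. Section 4 states and proves the theorems.

## 2. RECOVERY FROM KERNEL PCA COORDINATES

Let $x\in\mathbb R^p$ be a random signal with $\|x\|\le R$. Its law may be a population or the uniform law on a training set. Components and errors are always computed under this same law. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of $E\,xx^T$, with orthonormal eigenvectors $u_j$. Linear PCA with $D$ components has mean square error
$$T_D=\sum_{j>D}\lambda_j ,$$
where we allow $D$ to be real. For an estimate $\hat x$ we write $\mathrm{MSE}=E\|\hat x-x\|^2$. The letter $C$ denotes absolute constants that may change from line to line.

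Let $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$ be a kernel with feature space $\mathcal F$. We identify $\Psi\in\mathcal F$ with the function $\Psi(z)=\langle\Psi,\Phi(z)\rangle$. Kernel PCA keeps the leading orthonormal eigenvectors $v_1,\dots,v_d$ of $E\,\Phi(x)\otimes\Phi(x)$, with eigenvalues $\mu_1\ge\dots\ge\mu_d>0$. Put
$$\beta_i(x)=v_i(x),\qquad \Psi_x=\sum_{i\le d}\beta_i(x)v_i,\qquad \gamma(x)=\|\Phi(x)-\Psi_x\|.$$
When $k(x,x)=1$, the retained energy is $\eta(x)=\|\beta(x)\|^2=\Psi_x(x)=1-\gamma(x)^2$. We write $\eta$ for its essential infimum.

Two kinds of measurement appear in [1]. In both, $e_1,\dots,e_n$ are independent standard Gaussian vectors, independent of $x$.

- *Feature-space measurements*, used in their theorem, have $e_a$ in $\mathcal F$, $M_a=\langle e_a,\Phi(x)\rangle$ and $G_{ai}=\langle e_a,v_i\rangle$.
- *Linear measurements*, used in their experiments, have $e_a$ in $\mathbb R^p$, $M_a=k(x,e_a)$ and $G_{ai}=v_i(e_a)$. Here $M_a$ is computed from $\langle x,e_a\rangle$.

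The least squares estimate is $\hat\beta=G^+M$. For feature-space measurements, its law given $x$ is
$$\hat\beta=\beta(x)+\gamma(x)\,t,\qquad t=Z/\chi, \tag{1}$$
where $Z\sim N(0,I_d)$ and $\chi^2$ is an independent chi-square variable with $\nu=n-d+1$ degrees of freedom. To see this, write $M=G\beta+\gamma(x)\zeta$ with $\zeta\sim N(0,I_n)$ independent of $G$. The vector $G^+\zeta$ is rotation invariant. Given $G$, its first coordinate is centered Gaussian with variance $((G^TG)^{-1})_{11}$, which has the law of $1/\chi^2$. These two facts determine its law.

It follows that, for $n>d+1$, the mean square error in feature space is $\Gamma_d(n-1)/(n-d-1)$, where $\Gamma_d=\sum_{i>d}\mu_i$. With the linear kernel, $2D+1$ measurements give error exactly $2T_D$. So $T_D$ is also the benchmark for compressive sensing with linear PCA.

Given any estimate $\hat\beta$, set $\hat\Psi=\sum_i\hat\beta_iv_i$ and
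$$\hat x\in\arg\min_z\|\Phi(z)-\hat\Psi\|^2. \tag{2}$$
We call $\hat x$ the *free preimage* when $z$ ranges over $\mathbb R^p$, as in [1]. We call it the *unit-norm preimage* when $z$ ranges over the unit sphere. Ties are broken by a fixed measurable rule that depends only on the set of minimizers.

We measure the size of an estimate by
$$d^*=\sum_{i\le d}\big(E\hat\beta_i^2/\mu_i\big)^{1/2}. \tag{3}$$
Exact coordinates give $d^*=d$. Any estimate that predicts each coordinate at least as well as zero does has $d^*\le2d$, whatever the measurements.

Under (1), $E\hat\beta_i^2=\mu_i+\Gamma_d/(n-d-1)$. The feature-space error with $d$ components is at most that with $d-1$ exactly when $\Gamma_d\le(n-d-1)\mu_d$. Hence $d^*\le\sqrt2\,d$ if $d$ is tuned to minimize that error.

### 2.1. The Preimage as a Weighted Sum of the Data

Let $x'$ be an independent copy of $x$, and let $E'$ average over $x'$ alone. The functions $\phi_i=\beta_i/\sqrt{\mu_i}$ satisfy $E\phi_i(x)^2=1$, and $v_i=\mu_i^{-1/2}E'[\phi_i(x')\Phi(x')]$. With $b_i=\hat\beta_i/\sqrt{\mu_i}$, this gives
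$$\hat\Psi(z)=\sum_i b_i\,E'[\phi_i(x')k(z,x')].$$
We show that in three settings $z=\hat x$ has the form
$$z=\sum_{i\le d}b_i\,E'\big[\phi_i(x')\,\langle A,B(x')\rangle\,x'\big],\qquad \|A\|\le\kappa,\quad\|B(x')\|\le1. \tag{4}$$
Here $B$ is a fixed map into a Hilbert space. The vector $A$ may depend on $x$ and on the measurements.

**(i) Dot-product kernel, free preimage, any $\hat\beta$.** Let $k(x,y)=f(\langle x,y\rangle)$, where $f$ is entire with nonnegative Taylor coefficients and $f'(0)>0$. Every stationary point of (2) satisfies
$$f'(\|z\|^2)\,z=\sum_i b_i\,E'[\phi_i(x')f'(\langle z,x'\rangle)\,x'].$$
The function $f'$ also defines a kernel, with some feature map $\Phi_1$. Take $B=\Phi_1/\sqrt{f'(R^2)}$ and $A=\sqrt{f'(R^2)}\,\Phi_1(z)/f'(\|z\|^2)$. Then $\|A\|^2=f'(R^2)/f'(\|z\|^2)$, so
$$\kappa=\sqrt{f'(R^2)/f'(0)} .$$
For $f(t)=(t+c)^\ell$ this is $(1+R^2/c)^{(\ell-1)/2}$. In [1], $c$ is chosen on the scale of the inner products. For example, $\ell=3$ and $c=R^2/2$ give $\kappa=3$.

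**(ii) Gaussian kernel of any width, free preimage, exact coordinates.** Now $\hat x$ maximizes $\Psi_x$. Setting the gradient to zero gives (4) with $B=\Phi$ and $A=\Phi(\hat x)/\Psi_x(\hat x)$. This is the fixed-point equation of [3]. Since $\Psi_x(\hat x)\ge\Psi_x(x)\ge\eta$, we may take $\kappa=1/\eta$.

**(iii) Kernel $\langle x,y\rangle^\ell$, unit-norm signals and preimage, exact coordinates.** Now $\hat x$ maximizes the homogeneous polynomial $\Psi_x$ on the sphere, so $\nabla\Psi_x(\hat x)=\ell\,\Psi_x(\hat x)\,\hat x$. This is (4) with $B(x')=x'^{\otimes(\ell-1)}$ and $A=\hat x^{\otimes(\ell-1)}/\Psi_x(\hat x)$. Again $\kappa=1/\eta$.

## 3. RESULTS FOR SAMPLE SIGNAL FAMILIES

Define the *gain* of a reconstruction $z$ on the $j$th linear principal component by
$$s_j=E[\langle z,u_j\rangle\langle x,u_j\rangle]/\lambda_j .$$
Linear PCA with $d$ components has $d$ gains equal to one and the rest zero. Theorem 1 will show that in settings (i)–(iii),
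$$\sum_j|s_j|\le N=\kappa d^*\qquad\text{and}\qquad\mathrm{MSE}\ge\sum_j\lambda_j(1-s_j)^2 .$$

**Power-law spectra.** Suppose $\lambda_j=j^{-\alpha}$ for $j\le p$, with $\alpha>1$. Put $J=N(\alpha+1)/\alpha$ and $\tau=J^{-\alpha}$. The minimum over $s$ of $\lambda(1-s)^2+2\tau|s|$ is $\lambda$ if $\lambda\le\tau$, and $2\tau-\tau^2/\lambda$ otherwise. Hence, as $N\to\infty$ and $p/N\to\infty$,
$$\mathrm{MSE}\ge\sum_{j\le J}\Big(2\tau-\frac{\tau^2}{\lambda_j}\Big)+T_J-2\tau N=\Big(2\Big(\frac{\alpha}{\alpha+1}\Big)^{\alpha}-o(1)\Big)T_N .$$
The constant exceeds $2/e$ for every $\alpha$. For Gaussian kernel PCA, $T_N\sim\eta^{\alpha-1}T_d$. So as $\eta\to1$, its error is asymptotically at least $2/e\approx0.74$ times that of linear PCA with the *same* number of components. For $\alpha=2$ the factor is $8/9$.

**Images with the closed-form preimage.** The experiments of [1] use a shortcut for (2). With $f(t)=(t+c)^\ell$, $\ell$ odd, and the pixel basis, each pixel of $\hat x$ is $f^{-1}$ of the value of $\hat\Psi$ at the corresponding basis vector. A rank argument suffices here.

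Let $h(t)=(f(t)-f(0))/f'(0)$. Applying $h$ to each pixel of $\hat x$ gives a vector in a fixed subspace of dimension at most $d+1$. If the output pixels lie in $[-b,b]$, they satisfy $|h(t)-t|\le\delta|t|$ with $\delta=(1+b/c)^{\ell-1}-1$. So, for any measurements,
$$\sqrt{\mathrm{MSE}}\ge\sqrt{T_{d+1}}-\delta\,(E\|\hat x\|^2)^{1/2}.$$
For fixed $b$ and $\ell$, and $c$ of order $p$, we have $\delta=O(1/p)$.

**Shifts of one signal.** Let $p$ be odd and $d$ even, with $C\log p\le d\le p/100$. Choose $d/2$ distinct frequencies $\omega$ at random from $\{1,\dots,(p-1)/2\}$, and put
$$\Pi_{jj'}=\frac2p\sum_\omega\cos\frac{2\pi\omega(j-j')}{p}.$$
This is a circulant projection of rank $d$. For $j\ne j'$, each cosine has mean $-1/(p-1)$. Hoeffding's inequality for sampling without replacement and a union bound give a choice of frequencies with
$$\Pi_{jj}=\eta_0:=d/p,\qquad|\Pi_{jj'}|\le\eta_0/8\quad(j\ne j'). \tag{5}$$

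Fix an odd $\ell\ge3$ and a small $\epsilon>0$. The matrix with unit diagonal and off-diagonal entries $(\epsilon\Pi_{jj'})^{1/\ell}$ is circulant and positive definite. The columns $x_1,\dots,x_p$ of its square root are the cyclic shifts of one unit vector. Let $x$ be uniform among them. For the kernel $\langle x,y\rangle^\ell$, their kernel matrix is $(1-\epsilon\eta_0)I+\epsilon\Pi$. Kernel PCA therefore selects the subspace
$$\Big\{\sum_ja_j\Phi(x_j):a\in\operatorname{range}\Pi\Big\}.$$

At $\epsilon=0$ the signals form the standard basis. This subspace is then still a leading eigenspace, and $\eta=\eta_0$. By (5), the function $\Psi_{x_j}(z)=\sum_{j'}\Pi_{jj'}z_{j'}^\ell$ is maximized on the sphere at $x_j$ alone. All $p$ signals are recovered exactly, so $\sum_js_j=p=d/\eta$ and the sum rule holds with equality. Theorem 3 shows that recovery survives random measurement until $p$ is nearly $nd$.

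## 4. ERROR ANALYSIS OF THE PREIMAGE

**Theorem 1.** *Let $z$ be any random vector of the form (4), and let $N=\kappa\sum_i(Eb_i^2)^{1/2}<\infty$. Then its gains satisfy*
$$\sum_j|s_j|\le N, \tag{6}$$
*and for every $D>N$,*
$$E\|z-x\|^2\ge\sum_j\lambda_j(1-s_j)^2\ge(1-N/D)^2\,T_D. \tag{7}$$
*If $P$ is a fixed orthogonal projection whose null space has dimension at most $D'$, then also*
$$E\|P(z-x)\|^2\ge(1-N/D)^2\,T_{D+D'}. \tag{8}$$
*In particular, (6) and (7) hold for the preimages in (i)–(iii), with $N=\kappa d^*$.*

Setting (i) needs no assumption on the data beyond $\|x\|\le R$, and it includes local minima of (2).

*Proof.* The functions $\psi_j(x)=\langle x,u_j\rangle/\sqrt{\lambda_j}$ are orthonormal. Substituting (4) into the definition of the gain gives
$$s_j=\sum_i\big\langle E[b_iA\,\psi_j(x)],\ E'[\phi_i(x')B(x')\,\psi_j(x')]\big\rangle .$$
Bessel's inequality, applied to each coordinate of the vectors $b_iA$ and $\phi_iB$, yields
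$$\sum_j\|E[b_iA\,\psi_j]\|^2\le\kappa^2Eb_i^2,\qquad\sum_j\|E'[\phi_iB\,\psi_j]\|^2\le1 .$$
The Cauchy–Schwarz inequality in $j$ now proves (6).

Next,
$$E\langle z-x,u_j\rangle^2\ge\big(E[\langle z-x,u_j\rangle\psi_j]\big)^2=\lambda_j(1-s_j)^2 .$$
By (6), at most $D$ gains exceed $N/D$. The eigenvalues at the remaining indices sum to at least $T_D$, which proves (7).

The same argument applies with $Pz$ and $Px$ in place of $z$ and $x$, using the principal components of $Px$. The $D$-component PCA error of $Px$ is at least $T_{D+D'}$, because we may add the null space of $P$ to any approximating subspace. This proves (8). $\square$

If $d$ is not tuned, weak coordinates may consist mostly of measurement error, and $d^*$ can be large. The next theorem needs no tuning. Its second part also shows that the number of measurements limits what a small $\eta$ can achieve.

**Theorem 2.** *Let $\hat\beta$ be the least squares estimate from $n$ feature-space measurements.*

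*(a) Let $k(x,y)=(\langle x,y\rangle+c)^\ell$ with $\ell\ge2$ and $c\ge0$. Suppose $r\le\|x\|\le R$ with $r^2+c>0$, and put $\kappa=((R^2+c)/(r^2+c))^{(\ell-1)/2}$. If $n\ge2d$, the free preimage satisfies*
$$\mathrm{MSE}\ge\frac{T_{2\kappa d}}{C\ell^2\kappa^4}.$$

*(b) Let $k(x,y)=\langle x,y\rangle^\ell$ with $\ell$ odd, and suppose $\|x\|=1$. If $n>d$, the unit-norm preimage satisfies*
$$\mathrm{MSE}\ge\frac{T_{5d\min(n,\,1/\eta)}}{C\min(\ell,\log n)^2}.$$

In particular, (b) gives $\mathrm{MSE}\ge T_{5n^2}/(C\log^2n)$, even if the degree is chosen to suit the data and grows with $n$.

*Proof of (a).* We bound the error from below by that of a single noiseless fixed-point step started at $x$, and apply Theorem 1 to that step.

Rescale so that $R^2+c=1$. Write $\tilde z=(z,\sqrt c)$, so that $\Phi(z)=\tilde z^{\otimes\ell}$. The preimage is a zero of
$$H(z)=\|\tilde z\|^{2\ell-2}z-\ell^{-1}\nabla\hat\Psi(z).$$
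Fix $x$ and put $g(x)=\nabla\Psi_x(x)/(\ell\|\tilde x\|^{2\ell-2})$. By (1), $H(x)$ equals $\|\tilde x\|^{2\ell-2}(x-g(x))$ plus a linear function of $t$.

Since $\nu\ge d$, the event $\|t\|\le1$ has probability at least $1/2$. It is symmetric under $t\mapsto-t$. So with probability at least $1/4$, it holds and the linear term has nonnegative inner product with $x-g(x)$. In that case
$$\|\hat\Psi\|\le\sqrt2,\qquad\|H(x)\|\ge\kappa^{-2}\|x-g(x)\| .$$
On the ball $\|z-x\|\le1/\ell$ we have $\|\tilde z\|\le1+1/\ell$. There the Jacobian of $H$ has norm at most
$$(2\ell-1)\|\tilde z\|^{2\ell-2}+(\ell-1)\|\hat\Psi\|\,\|\tilde z\|^{\ell-2}\le19\ell .$$
Since $H(\hat x)=0$, we conclude that with probability at least $1/4$,
$$\|\hat x-x\|\ge\frac{\min(1,\|x-g(x)\|)}{19\ell\kappa^2}.$$

Let $z=g(x)$ if $\|x-g(x)\|\le1$, and $z=0$ otherwise. Then $\|z-x\|\le\min(1,\|x-g(x)\|)$. The vector $z$ has the form (4) with $b_i=\phi_i(x)$. For this, take $B$ as in (i), and take $A$ to be zero or the vector of (i) evaluated at $x$, whose norm is at most $\kappa$. Applying (7) with $N=\kappa d$ and $D=2N$ finishes the proof. $\square$

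*Proof of (b).* Put $q=\min(\nu,1/\eta)$ and $L=\min(\ell,\log n)$. Call a unit vector $x$ *strong* if $\eta(x)\ge1/q$, and *weak* otherwise. Let
$$\rho=\min\Big(1,\sqrt{2\log(2dq+1)/\ell}\Big)\le C\sqrt{L/\ell}.$$

*Step 1: a bound on second derivatives.* Let $F\in\mathcal F$ and $w=\max_{\|z\|=1}|F(z)|$, and suppose $\|F\|\le8n^2w$. We claim that along every great circle, parametrized by arc length,
$$|F''|\le\Omega^2w,\qquad\Omega^2=C\ell L. \tag{9}$$
On the circle, $F(\theta)=\sum_mF_me^{\mathrm im\theta}$ is a trigonometric polynomial of degree at most $\ell$. Bernstein's inequality gives $|F''|\le\ell^2w$, which settles the case $\ell\le\log n$.

For the other case, let $S$ be a sum of $\ell$ independent random signs, and let $\pi_m=\Pr(S=m)$. The kernel on the circle is $\cos^\ell(\theta-\theta')=\sum_m\pi_me^{\mathrm im(\theta-\theta')}$. Hence the Fourier coefficients of $\Phi$ along the circle are orthogonal, with squared norms $\pi_m$. Bessel's inequality gives $\sum_{\pi_m>0}|F_m|^2/\pi_m\le\|F\|^2$. By the Cauchy–Schwarz and Hoeffding inequalities,
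$$\sum_{|m|>J}m^2|F_m|\le\|F\|\,(ES^8)^{1/4}\Pr(|S|>J)^{1/4}\le C\ell\|F\|e^{-J^2/8\ell}.$$
This is at most $\ell w$ for a suitable $J=C\sqrt{\ell\log n}\ge\sqrt\ell$.

The frequencies above $J$ thus contribute at most $\ell w$ to $|F''|$ and at most $w$ to $|F|$. The remaining polynomial is bounded by $2w$, so its second derivative is bounded by $2J^2w$. This proves (9).

*Step 2: strong signals.* Fix a strong $x$ and put $g(x)=\nabla\Psi_x(x)/(\ell\eta(x))$. By Euler's identity, $g(x)-x$ is orthogonal to $x$. So the gradient of $\Psi_x$ along the sphere at $x$ is $\ell\eta(x)(g(x)-x)$.

In (1), let $Z_1$ be the component of $Z$ along $\beta(x)$, and let $Z_\perp$ be the rest. The events
$$\chi^2\ge\nu/4,\qquad|Z_1|\le1/4,\qquad\|Z_\perp\|^2\le2d$$
are independent, each has probability at least $1/C$, and each is symmetric under $Z\mapsto-Z$. When all three hold, $\eta(x)\ge1/\nu$ gives
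$$\tfrac12\eta(x)\le\hat\Psi(x)\le\tfrac32\eta(x),\qquad\|\hat\Psi\|\le1+\sqrt{6n}.$$
The error in the gradient is linear in $Z$. By symmetry, on at least half of this event the spherical gradient of $\hat\Psi$ at $x$ has norm at least $\ell\eta(x)\|g(x)-x\|$.

Work on that half. The preimage maximizes $\hat\Psi$ on the sphere. Since $\ell$ is odd, $w=\hat\Psi(\hat x)$ is also the maximum of $|\hat\Psi|$. Moreover $w\ge1/(2n)$, so (9) applies to $\hat\Psi$ and bounds its spherical Hessian by $\Omega^2w$.

Let $\theta$ be the angle between $x$ and $\hat x$. The spherical gradient vanishes at $\hat x$. It therefore has norm at most $\Omega^2w\theta$ at $x$, and $\hat\Psi(x)\ge w(1-\Omega^2\theta^2/2)$. If $\theta\le1/\Omega$, it follows that $w\le3\eta(x)$, and then $\ell\|g(x)-x\|\le3\Omega^2\theta$. In every case,
$$\theta\ge\min\Big(\frac1\Omega,\ \frac{\ell\|g(x)-x\|}{3\Omega^2}\Big).$$
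Since $\|\hat x-x\|\ge2\theta/\pi$, we obtain
$$E\big[\|\hat x-x\|^2\mid x\big]\ge\frac{\min(\rho,\|g(x)-x\|)^2}{CL^2}. \tag{10}$$

*Step 3: weak signals.* These have positive probability only if $q=\nu$, so we may assume $\eta(x)<1/\nu\le1/2$. Write $\hat x=X(\hat\beta)$. The map $X$ is unchanged by positive scaling of its argument. Thus $\hat x=X(Z+h)$, where $h=\chi\beta(x)/\gamma(x)$.

With probability at least $1/2$ we have $\chi^2\le2\nu$, and then $\|h\|^2\le4$. Let $\bar x=E\,X(Z)$, which does not depend on $x$. For fixed $h$, a Gaussian change of measure and the Cauchy–Schwarz inequality give
$$\|x-\bar x\|\le E\|x-X(Z)\|\le e^{\|h\|^2/2}\big(E\|x-X(Z+h)\|^2\big)^{1/2}.$$
Therefore
$$E\big[\|\hat x-x\|^2\mid x\big]\ge\tfrac12e^{-4}\|x-\bar x\|^2. \tag{11}$$

*Step 4: strong signals lie near a small subspace.* We claim that all strong unit vectors lie within $\rho$ of a subspace $Y$ of dimension at most $2dq$. This is trivial if $\rho=1$.

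Otherwise, take a maximal family of strong unit vectors $y_a$ whose pairwise squared inner products are at most $1-\rho^2$. For $a\ne a'$,
$$|k(y_a,y_{a'})|\le e^{-\ell\rho^2/2}=1/(2dq+1).$$
Any $m\le2dq+1$ of them therefore have a kernel matrix of norm at most $2$, and so
$$m/q\le\sum_{a\le m}\sum_{i\le d}\langle v_i,\Phi(y_a)\rangle^2\le2d .$$
This excludes $m=\lfloor2dq\rfloor+1$, so the family has at most $2dq$ members. By maximality, its span is the required $Y$.

*Step 5: conclusion.* Let $P$ project onto the orthogonal complement of $Y$ and $\bar x$. Let $z=g(x)$ if $x$ is strong and $\|g(x)-x\|\le\rho$, and let $z=0$ otherwise. Then $\|P(z-x)\|$ is at most $\min(\rho,\|g(x)-x\|)$ for strong $x$, and at most $\|x-\bar x\|$ for weak $x$. By (10) and (11),
$$\mathrm{MSE}\ge E\|P(z-x)\|^2/(CL^2).$$
The vector $z$ has the form (4), with $b_i=\phi_i(x)$, $B(x')=x'^{\otimes(\ell-1)}$, and $A$ equal to zero or $x^{\otimes(\ell-1)}/\eta(x)$. Thus $\kappa=q$ and $N=dq$. Apply (8) with $D=2dq$ and $D'=2dq+1$. Since $D+D'\le5d\min(n,1/\eta)$, the result follows. $\square$

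Finally, we show that the dimension $d\min(n,1/\eta)$ in Theorem 2(b) is correct up to logarithms.

**Theorem 3.** *For each odd $\ell\ge3$ there is a constant $C_\ell$ with the following property. Let $n\ge3$ and $\Lambda=C_\ell(\log n)^{2\ell}$. Let $d$ be even and $p$ odd, with*
$$\Lambda\le d\le n/\Lambda,\qquad100d\le p\le nd/\Lambda .$$
*For all sufficiently small $\epsilon>0$, the shift family of Section 3, with kernel $\langle x,y\rangle^\ell$, has $\mu_d>\mu_{d+1}$ and $d/(2p)\le\eta\le2d/p$. Least squares followed by the unit-norm preimage achieves*
$$\mathrm{MSE}\le1/n,\qquad\text{whereas}\qquad T_{p/2}\ge1/2 .$$
*This holds both for linear measurements and for feature-space measurements.*

Taking $d$ near $n/\Lambda$ allows $p$ of order $n^2/\Lambda^2$.

*Proof.* The eigenvalue gap follows from the kernel matrix computed in Section 3. As $\epsilon\to0$, we have $\eta\to d/p$ and $T_{p/2}\to(p+1)/(2p)$.

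For the error, we first take $\epsilon=0$ and $x=x_1$; the other signals are treated identically. Write $\Pi=UU^T$, where $U$ has orthonormal columns and rows $r_j^T$. Then $\langle r_j,r_{j'}\rangle=\Pi_{jj'}$, and
$$G=\Xi U,\qquad M=\xi,\qquad\hat\Psi(z)=\sum_j\langle r_j,\hat\beta\rangle z_j^\ell .$$
Here $\Xi$ is an $n\times p$ matrix with i.i.d. symmetric entries, and $\xi$ is its first column. The entries are standard Gaussians for feature-space measurements, and $\ell$th powers of standard Gaussians for linear measurements.

Since $np\le n^3$, with probability at least $1-n^{-2}$ all entries are bounded by $O_\ell((\log n)^{\ell/2})$. Conditioning on this event keeps them i.i.d. and symmetric, with variance at least $1/2$. A common rescaling does not change $\hat\beta$. We may therefore assume that they have variance one and are bounded by $b=O_\ell((\log n)^{\ell/2})$.

Write $G=G_0+\xi r_1^T$, so that $G_0$ is independent of $\xi$. Put
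$$W=(G_0^TG_0)^{-1},\qquad y=WG_0^T\xi,\qquad\sigma=\|\xi-G_0y\|^2 .$$
If $C_\ell$ is large enough, then except with probability $Cn^{-2}$,
$$\|nW-I\|\le1/8,\qquad\sigma\ge n/2,\qquad\max_j|\langle r_j,y\rangle|\le\eta_0/16. \tag{12}$$

For the first bound we use [12, Theorem 4.6.1]. It says that an $n\times d$ matrix with independent, centered, isotropic rows of sub-Gaussian norm at most $K$ has all singular values within $CK^2\sqrt d$ of $\sqrt n$, with probability at least $1-2e^{-d}$. The rows of $G_0$ have sub-Gaussian norm at most $Cb$ and covariance $I-r_1r_1^T$, where $\|r_1\|^2\le1/100$. Apply the theorem to $G_0(I-r_1r_1^T)^{-1/2}$ and use $\Lambda\le d\le n/\Lambda$.

The other two bounds follow from Hoeffding's inequality, given $G_0$. We have $\|\xi\|^2\ge3n/4$. Each of the $d$ coordinates of $\xi$ in an orthonormal basis of the range of $G_0$ has size at most $Cb\sqrt{\log n}$. So $\sigma\ge3n/4-Cb^2d\log n\ge n/2$.

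Also $\langle r_j,y\rangle=\langle G_0Wr_j,\xi\rangle$ and $\|G_0Wr_j\|^2=r_j^TWr_j\le2\eta_0/n$. Hence $|\langle r_j,y\rangle|\le Cb\sqrt{\eta_0\log n/n}$ for all $j$. This is at most $\eta_0/16$ because $\eta_0n\ge\Lambda$.

Assume (12). Then $G$ has full column rank, since $G_0$ does and $\xi$ lies outside its range. With $\alpha=1-\langle r_1,\hat\beta\rangle$, the least squares residual is $\alpha\xi-G_0\hat\beta$. The normal equations become
$$\hat\beta=\alpha y+\tau Wr_1,\qquad\tau=\langle\xi,\alpha\xi-G_0\hat\beta\rangle=\alpha\sigma-\tau\langle r_1,y\rangle .$$
Thus $\hat\beta=\alpha\beta'$, where
$$\beta'=y+\sigma'Wr_1,\qquad\sigma'=\frac{\sigma}{1+\langle r_1,y\rangle}\ge\frac{2n}5 .$$
By (5) and (12), for $j\ne1$,
$$\langle r_1,\beta'\rangle\ge\Big(\frac{7\sigma'}{8n}-\frac1{16}\Big)\eta_0>\Big(\frac{\sigma'}{4n}+\frac1{16}\Big)\eta_0\ge|\langle r_j,\beta'\rangle| .$$
Moreover $\alpha=1/(1+\langle r_1,\beta'\rangle)>0$. So the first coefficient of $\hat\Psi$ is positive and strictly the largest in absolute value. Since $|z_j|^\ell\le z_j^2$ on the sphere, the unique maximizer of $\hat\Psi$ is $x_1$.

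Now fix measurement vectors for which this happens, and let $\epsilon\to0$. The signals, the subspace and the least squares estimate converge to their values at $\epsilon=0$. The limiting maximizer is unique, so $\|\hat x-x\|\to0$. The squared error never exceeds $4$, and hence $\limsup_{\epsilon\to0}\mathrm{MSE}\le Cn^{-2}$. This is less than $1/n$ because $n\ge\Lambda^2$ and $C_\ell$ is large. $\square$

## 5. CONCLUSION

For the kernels and preimages studied here, signals that are sparse in feature space gain only constant factors from the kernel trick, compared with linear PCA learned from the same data. A larger gain is possible when the kernel components retain little of the signal's energy but still identify it. With a unit-norm preimage and feature-space measurements, $n$ measurements can then be worth about $n^2$ linear components, and no more.

Some questions remain. Theorem 2 is proved only for feature-space measurements; for linear measurements, our lower bounds for the preimage (2) depend on $d^*$. We do not know whether the constant $2/e$ for power-law spectra can be approached. We have also not treated test signals whose law differs from the one used to learn the components.
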